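# Local Constrained Bayesian Optimization without a Regularity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods let constrained Bayesian optimization avoid an exponential dependence on the dimension $d$. The existing guarantee, due to Jing, Fan, Ng and Hu, bounds the squared Karush–Kuhn–Tucker (KKT) residuals by $\tilde{\mathcal O}(N^{-1/6})$ after $N$ noisy evaluations. It assumes a global regularity condition on the $m$ constraints. We show that on the unit cube this condition fails with probability tending to one, and we remove it for the RBF kernel. The main step is that, on every compact convex domain, the exact penalty has no infeasible strict local minimizer of low value, with high probability. On the unit cube or ball, with up to order $d/\log d$ constraints, our algorithm converges to a strict local minimizer of the constrained problem. After polynomially many evaluations its squared stationarity residual is $\tilde{\mathcal O}(\sigma^2d^2/N)$ and its squared feasibility residual is $\mathcal O(\sigma^2m/N)$. On the ball, our lower bounds match the first up to logarithms and the second up to a constant.

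## 1. Introduction

Constrained Bayesian optimization (CBO) minimizes an expensive black-box objective subject to equally expensive constraints. Guarantees for global CBO deteriorate exponentially with the dimension. Local methods ask only for a KKT point, and can find one with polynomially many evaluations.

Jing et al. (2026) prove such a result for their algorithm LCBO. For the RBF and Matérn-5/2 kernels, its average squared stationarity residual after $n$ scalar observations is
$$\tilde{\mathcal O}\big(m^{5/2}d^{1/6}n^{-1/6}+\sigma m^{13/6}d^{7/6}n^{-1/6}\big).$$
The feasibility residual also decays as $n^{-1/6}$. The theorem assumes a regularity condition under which the constraint violation has no infeasible stationary point. On a high-dimensional cube, Gaussian process (GP) constraints almost always have such points.

We show that the prior can replace this assumption. Our contributions are as follows.

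- **Exactness from the prior.** For the RBF kernel and any compact convex domain, every strict local minimizer of $f+\rho\|c\|$ below an explicit level is feasible, with high probability (Theorem 5.5).
- **Convergence without regularity.** Our algorithm needs neither a constraint qualification nor a feasible starting point, and both residuals decay as $\tilde{\mathcal O}(1/N)$ (Theorem 5.4). On a ball, the number of constraints allowed is within a logarithmic factor of the number at which the problem becomes infeasible.
- **Optimality.** We prove lower bounds in $N$, $d$, $m$ and $\sigma$ for all algorithms (Theorem 5.7). When the regularity condition is assumed, our algorithm also attains the optimal exponent of $N$ for every Matérn kernel with $\nu>2$ (Corollary 5.6).

The problem is
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
with $\mathcal X\subset\mathbb R^d$ and $c=(c_1,\dots,c_m)$. Write $F=(f,c)$. One evaluation at $x$ returns $F(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. Thus $N$ evaluations are $n=(m+1)N$ scalar observations.

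**Remark 1.1.** As in the analysis of LCBO, iterates lie in $\mathcal X$, while exploration points may lie anywhere in $\mathbb R^d$.

## 2. Related Work

**Constrained Bayesian optimization.** Constraints have been handled through the acquisition function (Gardner et al., 2014) and through trust regions (Eriksson & Poloczek, 2021). Exact penalties are classical (Han & Mangasarian, 1979), and Lu & Paulson (2022) use them in global CBO. The closest work is Jing et al. (2026), whose model, residuals and alternation of exploration and exploitation we keep.

**Local Bayesian optimization.** Wu et al. (2023) prove an $\tilde{\mathcal O}(N^{-1/3})$ bound on the squared gradient norm for GIBO (Müller et al., 2021). For a fixed objective in the RKHS of the RBF kernel, von Rohr et al. (2026) obtain $\tilde{\mathcal O}(N^{-1/2})$, and a local regret of $\tilde{\mathcal O}(1/N)$ under gradient dominance. Their bounds hide a factor $(\log N)^{d+1}$. They also bound the error of estimating a gradient at one point. For the RBF and Matérn-5/2 kernels, our Lemma A.2(a) agrees with those bounds up to logarithms. These works have no black-box constraints.

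**Stochastic constrained optimization.** With stochastic gradients, Alacaoglu & Wright (2024) reach unsquared residual $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-5})$ samples under a regularity condition. Cui et al. (2026) need $\mathcal O(\epsilon^{-3})$ samples when the constraint Jacobian is uniformly nonsingular. This is the best bound reported by Curtis et al. (2026). Our RBF bound corresponds to $\tilde{\mathcal O}(\epsilon^{-2})$ function values. It holds under the prior, whereas theirs hold in the worst case.

**Random landscapes.** We count minimizers by the Kac–Rice method with random matrix estimates (Fyodorov, 2004; Auffinger et al., 2013), applied to the normal map of Robinson (1992). Montanari & Subag (2023) study algorithms for Gaussian systems of equations. Following a solution along a random homotopy goes back to work such as Beltrán & Pardo (2011). Sellke (2025) follows wells along an Ornstein–Uhlenbeck chain to prove hardness, and we use the same chain. Lemma A.3 is a continuous analogue of the isolation lemma of Mulmuley et al. (1987). Its proof uses the Gaussian perturbation idea from the study of multiple valleys (Chatterjee, 2014).

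## 3. Preliminaries

### 3.1 Gaussian Process Fundamentals

We measure lengths in units of the lengthscale and normalize the prior variance to one. Our kernels are
$$\mathcal K(x)=\mathbb E\,e^{-S\|x\|^2/2}=\mathbb E\,e^{\mathrm i\langle\omega,x\rangle},\qquad \omega=\sqrt S\,G,\quad G\sim\mathcal N(0,I_d),$$
with $S$ independent of $G$. For the RBF kernel $S=1$, and we write $\nu=\infty$. For the Matérn-$\nu$ kernel, $\nu/S$ has the $\mathrm{Gamma}(\nu,1)$ law, and the density of $\omega_1$ is $\mathcal O(|\omega_1|^{-2\nu-1})$.

If queries are chosen from earlier observations, the posterior is the usual Gaussian one, with the realized design treated as fixed. Independent components remain independent. The posterior covariance of a vector of linear functionals is at most the error covariance of any linear estimator for that fixed design.

### 3.2 Notations and Definitions

Norms are Euclidean or operator norms, and $\nabla c$ is the $m\times d$ Jacobian. We write $B(x,r)$ for a closed ball, $\Pi$ for the projection onto $\mathcal X$, and $N_{\mathcal X}(x)$ for the normal cone. For a penalty factor $\rho\ge1$ and a failure probability $\delta\in(0,1/2)$, put
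$$\Phi=f+\rho\|c\|,\qquad D=1+\operatorname{diam}\mathcal X,\qquad\Lambda=\log(3dD),\qquad\Xi=2dD\rho(\sigma+\sigma^{-1})/\delta .$$
Constants $C$ depend only on $\nu$. The letter $P$ denotes a quantity of the form $\Xi^C$. Both may change from line to line. Define
$$v_b=\sigma^2d\,\frac{\log b}{b}\quad\text{(RBF)},\qquad v_b=\Big(\frac{\sigma^2d}{b}\Big)^{1-1/\nu}\quad\text{(Matérn)}.$$

**Definition 3.1 (KKT residuals).**
$$r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),\qquad r_f(x)=\|c(x)\|^2.$$

## 4. Proposed Algorithm

The algorithm minimizes the penalized posterior mean over a small trust region. It first does so while the objective drifts slowly towards $f$, which isolates a local minimizer. It then halves the radius at every step. The parameters are
$$\beta=\tfrac1{10}\min\{\nu-2,1\},\quad R=\Xi^{-C},\quad t=R^{1+4\beta},\quad K=\lceil R^{-2-6\beta}\rceil,\quad b(r)=\lceil r^{-4-14\beta}\rceil,\tag{2}$$
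where the constant in $R$ is sufficiently large. Lemma A.2 constructs a design $Z(r)$ with at most $b(r)$ points.

**The drifting objective.** Let $\alpha=\sqrt{1-t^2}$, and draw $J$ uniformly from $\{1,\dots,K\}$. Set $f_k=f$ for $k\ge J$, and
$$f_{k-1}=\alpha f_k+t\zeta_k\qquad(k=J,\dots,1),$$
where the $\zeta_k$ are independent prior draws generated by the algorithm. For $k\le J$, the function $f_k-\alpha^{J-k}f$ is known. By rescaling, adding this function and adding independent noise, we convert an observation of $f$ into one of $f_k$ with noise variance exactly $\sigma^2$.

All decisions use only $J$ and the converted observations. Write $F_k=(f_k,c)$ and $\Phi_k=f_k+\rho\|c\|$.

**Algorithm 1.** Choose $x_0\in\mathcal X$. For $k=1,2,\dots$:

1. Set $R_k=R\,2^{-\max\{k-J,0\}}$ and $\mathcal T_k=\mathcal X\cap B(x_{k-1},R_k)$.
2. **Local exploration.** Observe $F_k$ on $x_{k-1}+Z(R_k)$. Let $\mu_k=(\mu_k^{f},\mu_k^{c})$ be the posterior mean of $F_k$.
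3. **Local exploitation.** Let $x_k$ minimize $\hat\Phi_k=\mu_k^{f}+\rho\|\mu_k^{c}\|$ over $\mathcal T_k$.

**Output.** Given a budget $N$, let $k$ be the last completed iteration and $b=b(R_k)$. Return any $(\hat x,\hat\lambda)\in\mathcal T_k\times B(0,\rho)$ whose residuals, computed from $\mu_k$ in place of $F$, are at most
$$\varepsilon_s=C\rho^2\big(d+\log\tfrac1\delta\big)v_b,\qquad\varepsilon_f=C\big(m+\log\tfrac1\delta\big)\frac{\sigma^2}b.\tag{3}$$
If there is no such pair, return $(x_k,0)$.

**Starting point.** In Corollary 5.6, $x_0$ is any fixed point of $\mathcal X$. In Theorem 5.4, we are given a ball $B(z_0,a)\subset\mathcal X$. Put $L=\theta a\sqrt d$ for a small absolute constant $\theta$, and $y^\circ=(-2L,0,\dots,0)\in\mathbb R^{m+1}$. Let $\hat G$ be the posterior mean of $\nabla F_0(z_0)$ after the batch $z_0+Z(R)$. Perform $\lceil2\log_2d\rceil$ steps of
$$z_{j+1}=\Pi\big(z_j-\hat G^{+}(\bar F_0(z_j)-y^\circ)\big),\tag{4}$$
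where $\hat G^+$ is the pseudoinverse and $\bar F_0(z_j)$ averages $b(R)$ new observations. The last point is $x_0$.

## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Gaussian process prior).** The functions $f,c_1,\dots,c_m$, with $1\le m\le d$, are independent centered GPs. They share the RBF kernel or a Matérn kernel with $\nu>2$.

**Assumption 5.2 (Domain).** The set $\mathcal X$ is nonempty, compact and convex.

Both assumptions are in force throughout. Jing et al. (2026) assume in addition that, for some $\gamma>0$,
$$\operatorname{dist}\big(\nabla c(x)^\top c(x),-N_{\mathcal X}(x)\big)\ge\gamma\|c(x)\|\quad\text{for all }x\in\mathcal X.\tag{5}$$
Under the prior, (5) is an event, which we call $\mathcal R_\gamma$.

**Proposition 5.3.** *If $\mathcal X=[0,1]^d$, then $\mathbb P(\bigcup_{\gamma>0}\mathcal R_\gamma)\to0$ as $d\to\infty$, uniformly in $1\le m\le d$.*

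The analysis of LCBO uses (5) only at its iterates. The proposition does not rule out that weaker property, but shows that it cannot be obtained from the global one.

### 5.2 Main Results

All proofs are in the appendices. Let $N_0=\Xi^C$ with $C$ sufficiently large.

**Theorem 5.4 (Convergence without regularity).** *There are absolute constants $C_1,C_2$ with the following property. Let the kernel be RBF, and let $\mathcal X$ contain a known ball of radius $a\le1$ with*
$$a^2d\ge C_1(m+\Lambda)\Lambda.\tag{6}$$
*Run Algorithm 1 with $\rho=C_2(a^{-1}+\sqrt\Lambda)$ and the start (4), and let $N\ge N_0$. With probability at least $1-\delta-e^{-a^2d/C}$, the iterates converge to a strict local minimizer of (1) that is a KKT point, and*
$$r_s(\hat x,\hat\lambda)\le C\rho^2\big(d+\log\tfrac1\delta\big)v_N,\qquad r_f(\hat x)\le C\big(m+\log\tfrac1\delta\big)\frac{\sigma^2}N.\tag{7}$$

On the unit cube or ball, (6) holds for large $d$ and $m\le d/(C\log d)$. For fixed $\delta$, (7) then reads
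$$r_s=\mathcal O\Big(\frac{\sigma^2d^2\log d\,\log N}{N}\Big),\qquad r_f=\mathcal O\Big(\frac{\sigma^2m}{N}\Big).$$

The next theorem takes the place of the regularity condition. It involves no algorithm.

**Theorem 5.5 (Exactness).** *There is an absolute constant $C_*$ with the following property. Let the kernel be RBF, and let $L>0$ and $\rho$ satisfy*
$$L^2\ge C_*(m+\Lambda)\Lambda,\qquad\rho\ge C_*\big(\sqrt d/L+\sqrt\Lambda\big).$$
*With probability at least $1-e^{-L^2/16}$, every strict local minimizer $x$ of $\Phi$ on $\mathcal X$ with $\Phi(x)<-L$ satisfies $c(x)=0$.*

The analysis of the algorithm also improves the rate under the original assumption.

**Corollary 5.6.** *Take any kernel in Assumption 5.1, any fixed $x_0\in\mathcal X$, and $\rho=1+C\gamma^{-1}\sqrt{d\log(2D/\delta)}$. For $N\ge N_0$, the probability that $\mathcal R_\gamma$ holds and (7) fails is at most $\delta$.*

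For the Matérn-5/2 kernel this gives $r_s=\mathcal O(N^{-3/5})$ and $r_f=\mathcal O(N^{-1})$, in place of $\tilde{\mathcal O}(N^{-1/6})$ for both.

**Theorem 5.7 (Lower bounds).** *Let any algorithm make $N\ge\sigma^2d$ evaluations and return $\hat x\in\mathcal X$.*

*(a) Suppose every normal cone of $\mathcal X$ has dimension at most one, as for a ball, and $m+1\le d/2$. Conditionally on $c$, with probability at least $1-e^{-d/16}$,*
$$\inf_\lambda r_s(\hat x,\lambda)\ge C^{-1}d\,(\sigma^2d/N)^{1-1/\nu}.$$

*(b) For $0<s<1$, we have $r_f(\hat x)\ge s\,m\sigma^2/(2N)$ with probability at least $1-(es)^{m/2}$.*

Part (a) holds conditionally on $c$, so assuming (5) does not evade it.

**Remark 5.8.** Condition (6) is close to necessary. Let $\mathcal X=B(z_0,a)$ with $Ca^2d\le m\le d$ for a large $C$. With probability at least $1-2e^{-m/4}$, we have $\|c(z_0)\|\ge\sqrt m/2$ and, by Lemma A.1, $c$ is $\mathcal O(\sqrt d)$-Lipschitz on $\mathcal X$. Problem (1) then has no feasible point.

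## 6. Conclusion

Under an RBF prior, local constrained optimization needs no regularity condition. After polynomially many evaluations, the residuals are, up to the penalty factor and logarithms, those of estimating one gradient and one constraint value.

The results have four limitations.

- They concern a new algorithm, not LCBO itself, and we report no experiments.
- They count evaluations. The subproblems on the posterior mean are assumed to be solved exactly.
- The threshold $N_0$ has large degree and is polynomial in $1/\delta$, whereas the bound for LCBO is polylogarithmic in $1/\delta$.
- Theorem 5.5 uses an identity special to the RBF kernel. We do not know whether (5) can be removed for Matérn kernels, and we do not treat other kernels.

## References

- Adler, R. and Taylor, J. *Random Fields and Geometry.* Springer, 2007.
- Alacaoglu, A. and Wright, S. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. AISTATS, 2024.
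- Auffinger, A., Ben Arous, G. and Černý, J. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- Beltrán, C. and Pardo, L. M. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*, 2011.
- Ben Arous, G. and Guionnet, A. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Relat. Fields*, 1997.
- Chatterjee, S. *Superconcentration and Related Topics.* Springer, 2014.
- Cui, Y., Shi, Q., Wang, X. and Xiao, X. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.
- Curtis, F. E., Guo, L. and Robinson, D. P. A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247, 2026.
- Eriksson, D. and Poloczek, M. Scalable constrained Bayesian optimization. AISTATS, 2021.
- Fyodorov, Y. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
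- Gardner, J., Kusner, M., Xu, Z., Weinberger, K. and Cunningham, J. Bayesian optimization with inequality constraints. ICML, 2014.
- Han, S.-P. and Mangasarian, O. Exact penalty functions in nonlinear programming. *Math. Program.*, 1979.
- Jing, J., Fan, Z., Ng, S. H. and Hu, Q. Local constrained Bayesian optimization. arXiv:2603.07965, 2026.
- Lu, C. and Paulson, J. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC-PapersOnLine*, 2022.
- Montanari, A. and Subag, E. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.
- Müller, S., von Rohr, A. and Trimpe, S. Local policy search with Bayesian optimization. NeurIPS, 2021.
- Mulmuley, K., Vazirani, U. and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- Robinson, S. M. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.
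- Sellke, M. Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632, 2025.
- von Rohr, A., Vernade, C. and Fiedler, C. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
- Wu, K., Kim, K., Garnett, R. and Gardner, J. The behavior and convergence of local Bayesian optimization. NeurIPS, 2023.

## A. Proofs of the Main Theorems and Corollary

The quantities $P$ below do not depend on $R$. The exponent in $R$ is fixed after them, and the exponent in $N_0$ last.

### A.1 Properties of the Gaussian Process and its Posterior

**Lemma A.1.** *Let $U$ be a ball of radius $D'\ge1$, and let $M_j(U)=\sup_U\|\nabla^jF\|$ for $j=0,1,2$. For all $s\geq0$,*
$$\mathbb P\big(M_j(U)>C\sqrt{d\log(2D')}+Cs\big)\le e^{-s^2}.$$

*Proof.* $M_j$ is the supremum of the Gaussian process $u^\top\nabla^jF(x)[w_1,\dots,w_j]$ over $x\in U$ and unit vectors $u,w_i$. The variable $\langle\omega,w\rangle$ has the law of $\|w\|\omega_1$, which has a finite moment of some order above four. Hence this process has variance at most $C$. Its canonical metric is Hölder in the index, with exponent and constant depending only on $\nu$. Since $m\le d$, its metric entropy at scale $\epsilon\le1$ is at most $Cd\log(2D'/\epsilon)$. Apply Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007). ∎

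**Lemma A.2 (Local design).** *Let $r\le1/P$ for a sufficiently large $P$, and let $b=b(r)$. There is a design $Z(r)$ of at most $b$ points with the following property. Let $z\in\mathcal X$ be determined by earlier data, observe $F_k$ on $z+Z(r)$, and let $\Delta$ be $F_k$ minus its posterior mean.*

*(a) Given the data, each component satisfies $\operatorname{Var}\Delta_i(z)\le C\sigma^2/b$ and $\operatorname{Cov}\nabla\Delta_i(z)\preceq Cv_bI$.*

*(b) We have*
$$\mathbb E\sup_{B(z,r)}\|\Delta-\Delta(z)\|\le r^{\beta/2}\frac\sigma{\sqrt b},\qquad\mathbb E\sup_{B(z,r)}\|\nabla\Delta-\nabla\Delta(z)\|\le r^{\beta/2}\sqrt{v_b}.$$

*In particular, $\mathbb E\sup_{B(z,r)}\|\Delta\|\le Pr^{2+7\beta}$.*

*Proof.* We construct linear estimators for one component $g$. The prior variance of a linear functional is the squared $L^2$ norm of its Fourier symbol under the law of $\omega$.

*Step 1: a difference formula.* For Matérn kernels take $h=(\sigma^2d/b)^{1/(2\nu)}$ and $p=\lceil\nu\rceil$. For the RBF kernel take $h=1/(8\sqrt{\log b})$ and $p=\lceil\log b\rceil$. In both cases $h^2v_b\asymp\sigma^2d/b$.

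Write $\arcsin y=\sum_{j\ge0}s_jy^{2j+1}$, where $s_j>0$ and $\sum_js_j=\pi/2$. Put
$$\psi(y)=h^{-1}\sum_{j<p}s_j\sin^{2j+1}(hy).$$
Then $\mathrm i\psi(y)=\sum_lw_le^{\mathrm ilhy}$, summed over odd $|l|<2p$, with real weights satisfying $\sum_l|w_l|\le2/h$. So $\mathsf D_ig(x)=\sum_lw_lg(x+lhe_i)$ has symbol $\mathrm i\psi(\omega_i)$. Moreover,
$$|y-\psi(y)|\le\chi(y):=2|y|\min\{1,|hy|^{2p}\}.$$
For $|hy|\le1$ this bounds the tail of the series. Otherwise it follows from $|\psi(y)|\le|y|$.

We claim that
$$\|\chi(\omega_1)\|_{L^2}\le C\sqrt{v_b},\qquad\|\omega_1\chi(\omega_1)\|_{L^2}\le C\sqrt{v_b}/h.\tag{8}$$
For Matérn kernels, integrate against $|y|^{-2\nu-1}$ and use $\nu>2$ and $v_b=h^{2\nu-2}$. For the RBF kernel, splitting at $|h\omega_1|=1/2$ bounds both norms by $C/b$.

*Step 2: the design and part (a).* Call a *node* any sum of at most $q+1$ vectors $lhe_i$ as above, where $q=\lceil8/\beta\rceil$. There are at most $n_Z=(2pd+1)^{q+1}$ nodes, and $n_Z\le b/6$ for small $r$. The design consists of:

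- $\lfloor b/3\rfloor$ copies of the origin;
- $\lceil bh|w_l|/(12d)\rceil$ copies of each $lhe_i$;
- $\lfloor b/(3n_Z)\rfloor$ copies of each node.

Estimate $g(z)$ by the sample mean at $z$, and $\partial_ig(z)$ by applying $\mathsf D_i$ to the sample means. The latter has noise variance at most $24\sigma^2d/(bh^2)\le Cv_b$. By (8), its approximation error has variance at most $Cv_b$. Errors for different $i$ are uncorrelated, because they use disjoint points and the law of $\omega$ is invariant under coordinate sign changes. This proves (a).

*Step 3: increments.* Put $\tau=2\sqrt d\,r/h$. Since $\nu\ge2+10\beta$, we have $\tau\le Pr^\beta$. Let $\|w\|\le r$ and $\iota\in\{0,1\}$. Estimate $\partial_i^\iota g(z+w)-\partial_i^\iota g(z)$ by applying
$$\mathsf D_i^\iota\sum_{j=1}^q\frac{\langle w,\mathsf D\rangle^j}{j!},\qquad\mathsf D=(\mathsf D_1,\dots,\mathsf D_d),$$
to the sample means. The weights have absolute sum at most $Ch^{-\iota}\tau$. So the noise has standard deviation at most
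$$Ch^{-\iota}\tau\sigma\sqrt{n_Z/b}.\tag{9}$$

Apply $\psi$ coordinatewise to $\omega$. Since $|\langle w,\psi(\omega)\rangle|\le\tau$, the symbol of the approximation error has modulus at most
$$\iota\,\chi(\omega_i)\,r\|\omega\|+(2/h)^\iota\big(r\|\omega-\psi(\omega)\|+\tau^{q+1}\big).$$
As $\chi$ increases with $|y|$, we have $\chi(\omega_i)^2\omega_j^2\le\chi(\omega_i)^2\omega_i^2+\chi(\omega_j)^2\omega_j^2$. Also $\tau^q\le r^4\le\sigma/\sqrt b$ for small $r$. By (8), the $L^2$ norm of the symbol is at most $Ch^{-\iota}\tau\sigma\sqrt{d/b}$. Hence (9) bounds the posterior standard deviation of each increment.

Take a $1/b$-net of $B(z,r)$ with at most $(3b)^d$ points. Maximizing over the net and summing over components costs a factor $P\sqrt{\log b}$. By Jensen's inequality and Lemma A.1, the expected Lipschitz constants of $\Delta$ and $\nabla\Delta$ on $\mathcal X+B(0,1)$ are at most $P$. Passing from the net to the ball therefore costs $P/b$. Part (b) follows for small $r$, because $\tau\le Pr^\beta$ and $n_Z\le(d\log b)^C$. ∎

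### A.2 Technical Lemmas

**Lemma A.3 (Isolation).** *Let $A\subset B(z,R)$ be nonempty and compact, let $\Psi$ be a fixed continuous function on $A$, and let $\xi$ be a prior draw. Let $x^*$ minimize $\Psi_t=\Psi+t\xi$ on $A$. For $0<r\le1$ and $\eta>0$,*
$$\mathbb P\big(\exists y\in A:\ \|y-x^*\|\ge r,\ \Psi_t(y)\le\Psi_t(x^*)+\eta\big)\le\frac{C\sqrt d\,R\,\eta}{t\,r^2}.$$

*Proof.* Let $V(s)=\mathbb E\min_A(\Psi+s\xi)$. Replacing $\xi$ by $\xi-\xi(z)$ does not change $V$. So $V$ is $C\sqrt d\,R$-Lipschitz by Lemma A.1. For an independent copy $\xi'$ and $s>0$,
$$\mathbb E\big[\min_A\Psi_t-\min_A(\Psi_t+s\xi')\big]=V(t)-V\big(\sqrt{t^2+s^2}\big)\le C\sqrt d\,R\,s^2/t.\tag{10}$$

Condition on $\xi$. Testing the second minimum at $x^*$ shows that the conditional expectation of the bracket is nonnegative. If a point $y$ as in the statement exists, testing at both $x^*$ and $y$ shows that it is at least
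$$\mathbb E\big(s(\xi'(x^*)-\xi'(y))-\eta\big)_+\ge s\sqrt{\frac{1-\mathcal K(y-x^*)}{\pi}}-\eta\ge\frac{sr}{C'}-\eta,$$
where $C'$ depends only on $\nu$. Take $s=2C'\eta/r$. The left side of (10) is then at least $\eta$ times the probability in question. ∎

**Lemma A.4 (Behavior of Algorithm 1).** *Let $\rho\ge1$ and $N\ge N_0$, and let $x_0$ be fixed or given by (4). With probability at least $1-\delta/2$, there is a strict local minimizer $x^*$ of $\Phi$ on $\mathcal X$ such that:*

*(i) $x_k\to x^*$ and $\Phi(x^*)\le\Phi_0(x_0)+1$;*

*(ii) if $c(x^*)=0$, then $x^*$ is a KKT point and the output satisfies (7).*

*Proof. Step 1: time reversal.* Given $J$, the family $(f_0,\dots,f_J)$ is centered Gaussian with covariance $\alpha^{|k-l|}\mathcal K(x-y)$. It therefore has the law of the forward chain
$$f_k=\alpha f_{k-1}+t\xi_k,$$
where $f_0,\xi_1,\xi_2,\dots$ are independent prior draws. In terms of the converted observations, the rules for the start and for steps $k\le J$ do not involve $J$. So we may run the forward chain for $K$ steps at radius $R$, draw $J$ independently, and continue from step $J$ with $f=f_J$. In this description, $\xi_k$ is independent of $c$ and of everything before step $k$.

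*Step 2: the available decrease is small on average.* Put
$$e_k=\sup_{\mathcal T_k}|\hat\Phi_k-\Phi_k|,\qquad g_k=\Phi_k(x_{k-1})-\min_{\mathcal T_k}\Phi_k\ge0.$$
Lemma A.2 gives $\mathbb E[e_k\mid J]\le PR_k^{2+7\beta}$. The choice of $x_k$ gives $\Phi_k(x_k)\le\Phi_k(x_{k-1})-g_k+2e_k$. Summing along the forward chain, for $j\le K$,
$$\Phi_j(x_j)+\sum_{k\le j}g_k\le\Phi_0(x_0)+\Theta_j,\tag{11}$$
where
$$\Theta_j=\sum_{k\le j}\big[(\alpha-1)f_{k-1}(x_{k-1})+t\xi_k(x_{k-1})+2e_k\big].$$
The variables $\xi_k(x_{k-1})$ are independent standard Gaussians, and $1-\alpha\le t^2$. By Lemma A.1 and (2),
$$\mathbb E|\Theta_j|\le P\big(Kt^2+\sqrt K\,t+KR^{2+7\beta}\big)\le PR^\beta.$$
Taking $j=K$ in (11) gives $\sum_{k\le K}\mathbb Eg_k\le P$. Hence $\mathbb Eg_J\le P/K\le PR^{2+6\beta}$.

*Step 3: localization.* For $i\ge0$, let $r_i=R2^{-i}$ and $\eta_i=r_i^{2+5\beta}$. Let $x^*$ minimize $\Phi=\Phi_J$ on $\mathcal T_J$. Consider the following events.

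- (E1) $g_J\le\eta_0$ and $\Theta_J\le1$.
- (E2) $2e_{J+i}\le\eta_i$ for all $i\ge0$.
- (E3) For all $i\ge0$, every $y\in\mathcal T_J$ with $\Phi(y)\le\Phi(x^*)+\eta_i$ satisfies $\|y-x^*\|<r_i/8$.

By Markov's inequality, (E1) and (E2) fail with probability at most $PR^\beta$. For (E3), condition on $J$, on $c$ and on everything before step $J$. Apply Lemma A.3 with $\Psi=\alpha f_{J-1}+\rho\|c\|$. The failure probability is at most $PR^{-4\beta}\sum_ir_i^{5\beta}\le PR^\beta$. By the choice of $R$, all three events hold with probability at least $1-\delta/4$. Assume they do.

By (E1) and (E3), $\|x_{J-1}-x^*\|<R/8$. By (E3), $x^*$ is the only minimizer on $\mathcal T_J$. So it is a strict local minimizer on $\mathcal X$.

We show by induction that, for all $i\ge0$,
$$x^*\in\mathcal T_{J+i}\subset\mathcal T_J,\qquad\|x_{J+i}-x^*\|<r_i/8.\tag{12}$$
The inclusions are trivial for $i=0$. For $i\ge1$, the center of $\mathcal T_{J+i}$ is within $r_i/4$ of $x^*$. The inclusions follow because $r_i+r_i/4+R/8<R$. In either case (E2) then gives $\Phi(x_{J+i})\le\Phi(x^*)+\eta_i$, and (E3) gives the distance bound.

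Part (i) follows from (12), from $\Phi(x^*)\le\Phi(x_J)$, and from (11).

*Step 4: the output.* For $N\ge N_0$, the start and the first $J$ iterations use at most $N/2$ evaluations. Later batch sizes grow geometrically with bounded ratio. So the last completed iteration $k$, which is determined by $J$, has $k\ge J$ and $N/C\le b\le CN$.

Let $\Delta=F-\mu_k$. By Lemma A.2(a) and the standard tail bounds for Gaussian vectors and matrices, with probability at least $1-\delta/8$,
$$\|\Delta(x_{k-1})\|^2\le C\big(m+\log\tfrac1\delta\big)\sigma^2/b,\qquad\|\nabla\Delta(x_{k-1})\|^2\le C\big(d+\log\tfrac1\delta\big)v_b.$$
Lemma A.2(b) and Markov's inequality extend these bounds to all of $\mathcal T_k$, at a further cost of $\delta/8$. For a large enough constant in (3), we then have $\|\Delta\|^2\le\varepsilon_f$ and $2\rho^2\|\nabla\Delta\|^2\le\varepsilon_s$ on $\mathcal T_k$. So on $\mathcal T_k\times B(0,\rho)$, the square roots of the true and estimated residuals differ by at most $\sqrt{\varepsilon_s}$ and $\sqrt{\varepsilon_f}$, respectively.

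Suppose $c(x^*)=0$. Local minimality of $\Phi$ gives
$$\max_{\|\lambda\|\le\rho}\big\langle\nabla f(x^*)+\nabla c(x^*)^\top\lambda,\ y-x^*\big\rangle\ge0\quad\text{for all }y\in\mathcal X.$$
By the minimax theorem, a single $\lambda^*$ works for all $y$. Both true residuals vanish at $(x^*,\lambda^*)$, and $x^*\in\mathcal T_k$. So this pair passes the test (3). Any pair that passes has $r_s\le4\varepsilon_s$ and $r_f\le4\varepsilon_f$, which gives (7). ∎

For a symmetric matrix $H$, let $\det_+H=\det H$ if $H\succeq0$, and $\det_+H=0$ otherwise. This function is continuous and monotone in the semidefinite order.

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $2$ on the diagonal and $1$ above it. The empirical spectral measure of a $j\times j$ GOE matrix $W_j$, scaled by $j^{-1/2}$, satisfies a large deviation principle at speed $j^2$. Its good rate function vanishes only at the semicircle law on $[-2,2]$ (Ben Arous & Guionnet, 1997). Consequently,
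$$\mathbb P\big(W_j\succeq-\tfrac12\sqrt j\,I\big)\le Ce^{-j^2/C}.\tag{13}$$

**Lemma A.5.** *Let $\kappa=1/(dD)$, $A\succeq\kappa I$ and $\epsilon\ge0$, and let $W$ be a $d\times d$ GOE matrix. Then*
$$\mathbb E\,{\det}_+(A+\epsilon I+W)\le\det A\cdot\exp\big(C(\epsilon\sqrt d+\epsilon^2\Lambda+\Lambda^2)\big).$$

*Proof.* By rotation invariance, take $A$ diagonal with entries $A_1\le\dots\le A_d$. Let $j$ be the largest index with $A_j\le\sqrt j/4$, or $j=0$ if there is none.

If $A+\epsilon I+W\succeq0$, the leading $j\times j$ block of $W$ is at least $-(\sqrt j/4+\epsilon)I$. Call the latter event $\mathcal E$, with $\mathcal E$ certain when $j=0$. Hadamard's inequality gives
$$\frac{{\det}_+(A+\epsilon I+W)}{\det A}\le\mathbf 1_{\mathcal E}\prod_{i=1}^d\Big(1+\frac{\epsilon+W_{ii}}{A_i}\Big)_+.$$

The factors with $i>j$ are independent of each other and of the leading block. Since $(1+y)_+\le e^y$ and $A_i>\sqrt i/4$, the $i$-th has expectation at most $\exp(4\epsilon/\sqrt i+16/i)$. Together they contribute at most $\exp(8\epsilon\sqrt d+16\Lambda)$.

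Each factor with $i\le j$ has $L^2$ norm at most $(3+\epsilon)/\kappa\le e^{2\Lambda}(1+\epsilon/\sqrt d)$. By Cauchy–Schwarz and independence, these factors and the indicator contribute at most
$$\mathbb P(\mathcal E)^{1/2}\exp\big(2j\Lambda+\epsilon\sqrt d\big).$$
If $j\le16\epsilon^2$, then $2j\Lambda\le32\epsilon^2\Lambda$. Otherwise (13) applies to $\mathcal E$, and $2j\Lambda-j^2/C\le C\Lambda^2$. ∎

**Lemma A.6 (Starting point).** *In the setting of Theorem 5.4, with $\theta$ small and $C_1$ large, the start (4) satisfies $\Phi_0(x_0)<-L-1$ with probability at least $1-\delta/2-3e^{-a^2d/C}$.*

*Proof.* By (6), we may assume that $d$ and $L$ exceed any given constant, and that $m+1\le L^2/4\le d/16$. Use Lemma A.1 and the standard bound on the smallest singular value of a Gaussian matrix. With probability at least $1-3e^{-a^2d/C}$,
$$\|F_0(z_0)\|\le L,\qquad\sigma_{\min}(\nabla F_0(z_0))\ge\sqrt d/2,\qquad\sup_{B(z_0,1)}\|\nabla^2F_0\|\le C_0\sqrt d,$$
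where $C_0\ge1$ is absolute. By Lemma A.2 and Chebyshev's inequality, with probability at least $1-\delta/2$ we also have $\|\hat G-\nabla F_0(z_0)\|\le1$, and all sample means in (4) have error at most $1/d$.

Set $\theta=1/(500C_0)$ and $B'=B(z_0,a/(16C_0))\subset\mathcal X$. Then $\hat G\hat G^+=I$ and $\|\hat G^+\|\le4/\sqrt d$. On $B'$ we have $\|\nabla F_0-\hat G\|\le\sqrt d/8$.

Let $u_j=\|F_0(z_j)-y^\circ\|$, so that $u_0\le3L$. Before projection, step $j$ has length at most $4(u_j+1/d)/\sqrt d$. As long as the points remain in $B'$,
$$u_{j+1}\le\frac1d+\frac12\Big(u_j+\frac1d\Big),\qquad\text{so}\qquad u_j\le3L2^{-j}+\frac3d.$$
The step lengths then sum to at most $28L/\sqrt d=28\theta a$, which is less than the radius of $B'$. By induction, the points remain in $B'$ and the projection is never active.

The final residual is at most $4/d$. Since $\rho\le C\sqrt d$, we get $\Phi_0(x_0)\le-2L+4(1+\rho)/d<-L-1$. ∎

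### A.3 Proof of Theorem 5.5

By stationarity assume $0\in\mathcal X$. Put $\Psi=\Phi/\sqrt{1+\rho^2}$, which is smooth where $c\ne0$. Let $\mathcal B$ be the event that $\Phi$ has an infeasible strict local minimizer on $\mathcal X$ with value below $-L$.

*Step 1: a second-order condition on a general convex set.* The projection $\Pi$ is 1-Lipschitz. It is the gradient of the convex function
$$\varphi(z)=\max_{y\in\mathcal X}\big\{\langle z,y\rangle-\tfrac12\|y\|^2\big\}.$$
So, outside a deterministic null set $\mathcal Z$, it has a symmetric derivative $Q=Q(z)$ with $0\preceq Q\preceq I$.

On the open set $O=\{z:c(\Pi z)\ne0,\ \Phi(\Pi z)<-L\}$, define the locally Lipschitz map
$$T(z)=\nabla\Psi(\Pi z)+z-\Pi z.$$
For $z\in O\setminus\mathcal Z$, its derivative is $I+(\nabla^2\Psi(\Pi z)-I)Q$. This has the same determinant as
$$H(z)=I-Q+Q^{1/2}\,\nabla^2\Psi(\Pi z)\,Q^{1/2}.$$

Let $z\in O\setminus\mathcal Z$, $x=\Pi z$ and $v=T(z)$. We claim that $H(z)\succeq0$ if $x$ is a local minimizer of $\Psi_v=\Psi-\langle v,\cdot\rangle$ on $\mathcal X$.

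Fix $w$ and let $y_s=\Pi(z+sw)=x+sQw+o(s)$. Taylor expansion and the definition of $\varphi$ give, respectively,
$$\varphi(z+sw)-\varphi(z)=s\langle w,x\rangle+\tfrac{s^2}2w^\top Qw+o(s^2),$$
$$\varphi(z+sw)-\varphi(z)=\langle z-x,y_s-x\rangle-\tfrac12\|y_s-x\|^2+s\langle w,y_s\rangle.$$
Comparing them yields $\langle x-z,y_s-x\rangle=\frac{s^2}2w^\top(Q-Q^2)w+o(s^2)$. Since $\nabla\Psi_v(x)=x-z$,
$$0\le\Psi_v(y_s)-\Psi_v(x)=\tfrac{s^2}2\,w^\top Q^{1/2}H(z)Q^{1/2}w+o(s^2).$$
Thus $H(z)$ is positive semidefinite on the range of $Q$. It preserves that range and is the identity on $\ker Q$. This proves the claim.

*Step 2: a Kac–Rice inequality.* Suppose $\mathcal B$ occurs, with minimizer $x^*$. By strictness, for every sufficiently small $v$, the function $\Psi_v$ has a local minimizer $x$ on $\mathcal X$ near $x^*$, with $c(x)\neq0$ and $\Phi(x)<-L$. The point $z=x+v-\nabla\Psi(x)$ satisfies $\Pi z=x$, $z\in O$ and $T(z)=v$.

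The set $T(O\cap\mathcal Z)$ is null. By Step 1 and the area formula, for all small $\varepsilon>0$,
$$\operatorname{vol}B(0,\varepsilon)\le\int_O\mathbf 1\{\|T(z)\|\le\varepsilon\}\,{\det}_+H(z)\,dz.$$
Fatou's lemma gives
$$\mathbb P(\mathcal B)\le\liminf_{\varepsilon\to0}\frac1{\operatorname{vol}B(0,\varepsilon)}\int_{\mathbb R^d}\mathbb E\big[\mathbf 1\{z\in O,\ \|T(z)\|\le\varepsilon\}\,{\det}_+H(z)\big]dz.\tag{14}$$

*Step 3: the law at a fixed point.* Let $g$ be an RBF draw. Differentiating the kernel shows that $g(x)$, $\nabla g(x)$ and $\nabla^2g(x)+g(x)I$ are independent. The second is standard Gaussian and the third is GOE.

Fix $z\notin\mathcal Z$, let $x=\Pi z$, and condition on $F(x)$. Put $u=c(x)/\|c(x)\|$ and $g=(f+\rho\,u^\top c)/\sqrt{1+\rho^2}$. At $x$ we have $\Psi=g$, $\nabla\Psi=\nabla g$, and
$$\nabla^2\Psi=W-\Psi(x)I+E,\qquad E=\frac{\rho}{\sqrt{1+\rho^2}}\,\frac{\nabla c^\top(I-uu^\top)\nabla c}{\|c(x)\|},$$
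where $W=\nabla^2g+gI$.

We can write $\nabla c^\top(I-uu^\top)\nabla c=Y^\top Y$, with $Y$ a standard Gaussian $(m-1)\times d$ matrix. Conditionally on $F(x)$, the variables $\nabla g(x)$, $W$ and $Y$ are independent, and their laws do not depend on $F(x)$. In particular, $\nabla\Psi(x)$ is standard Gaussian and independent of $(F(x),H(z))$.

*Step 4: the determinant.* When $z\in O$, we have $f(x)\le\Phi(x)<-L$, so
$$0<-\Psi(x)\le\epsilon:=|f(x)|/\rho.$$
Suppose first that $Q\succ0$. Put $A=Q^{-1}-I+\kappa I+E$, with $\kappa$ as in Lemma A.5. Monotonicity gives
$${\det}_+H(z)\le\det Q\cdot{\det}_+(A+\epsilon I+W).$$
Since $E\succeq0$ has rank at most $m-1$,
$$\det Q\,\det A\le\det\big(I-(1-\kappa)Q\big)\Big(1+\frac{\|Y\|^2}{\kappa\|c(x)\|}\Big)^{m-1}.$$
The last factor is independent of $f(x)$. Its expectation is at most $e^{Cm\Lambda}$, because $\mathbb E\|Y\|^{2(m-1)}\le(Cd^2)^m$ and
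$$\mathbb E\|c(x)\|^{-(m-1)}=2^{-(m-1)/2}\sqrt\pi/\Gamma(m/2)\le C.$$

Now average over $W$ using Lemma A.5. If $C_*$ is large and $|f(x)|>L$, the hypothesis on $\rho$ gives $C(\epsilon\sqrt d+\epsilon^2\Lambda)\le f(x)^2/8$. Moreover,
$$\mathbb E\big[\mathbf 1\{f(x)<-L\}e^{f(x)^2/8}\big]\le e^{-L^2/8}\,\mathbb Ee^{f(x)^2/4}=\sqrt2\,e^{-L^2/8}.$$
Hence
$$\mathbb E\big[\mathbf 1\{z\in O\}\,{\det}_+H(z)\big]\le e^{C(m+\Lambda)\Lambda-L^2/8}\det\big(I-(1-\kappa)Q\big).\tag{15}$$
Both sides are continuous functions of the matrix $Q$, so (15) also holds for singular $Q$.

*Step 5: integration.* The map $U(z)=z-(1-\kappa)\Pi z$ is a bi-Lipschitz bijection of $\mathbb R^d$, because $(1-\kappa)\Pi$ is a strict contraction. Its Jacobian is the determinant in (15).

Let $\phi$ be the standard Gaussian density and $\varepsilon\le1/d$. Since $\|z-\Pi z-U(z)\|\le\kappa D=1/d$,
$$\frac{\mathbb P(\|\nabla\Psi(\Pi z)+z-\Pi z\|\le\varepsilon)}{\operatorname{vol}B(0,\varepsilon)}\le\phi(U(z))\,e^{2\|U(z)\|/d}.$$
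Insert this and (15) into (14), using the independence from Step 3. The change of variables $y=U(z)$ gives
$$\mathbb P(\mathcal B)\le e^{C(m+\Lambda)\Lambda-L^2/8}\int\phi(y)e^{2\|y\|/d}dy.$$
The integral is bounded by an absolute constant. For large $C_*$, the right side is at most $e^{-L^2/16}$. ∎

### A.4 Proof of Theorem 5.4

Take $L=\theta a\sqrt d$ and $C_2=C_*/\theta$, and then take $C_1$ large. The hypotheses of Theorem 5.5 hold.

By Lemmas A.4 and A.6, the iterates converge to a strict local minimizer $x^*$ of $\Phi$ with $\Phi(x^*)<-L$. By Theorem 5.5, $c(x^*)=0$. Since $\Phi=f$ on the feasible set, $x^*$ is a strict local minimizer of (1). Lemma A.4(ii) shows that it is a KKT point and gives (7).

The failure probabilities sum to at most $\delta+4e^{-a^2d/C}$. By (6), the factor $4$ can be absorbed into $C$. ∎

### A.5 Proof of Corollary 5.6

By Lemma A.1, $\sup_{\mathcal X}\|\nabla f\|<\rho\gamma$ with probability at least $1-\delta/2$. Assume this, the event $\mathcal R_\gamma$, and the event of Lemma A.4.

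If $c(x^*)\ne0$, then $\nabla f+\rho\nabla c^\top c/\|c\|\in-N_{\mathcal X}$ at $x^*$. With (5), this gives $\rho\gamma\le\|\nabla f(x^*)\|$, a contradiction. So $c(x^*)=0$ and Lemma A.4(ii) applies. ∎

## B. Lower Bounds and the Regularity Condition

### B.1 Proof of Theorem 5.7

We use two standard facts. First, a Gaussian vector in $\mathbb R^j$ with any mean and with covariance at least $vI$ has squared norm stochastically at least $v\chi_j^2$, by Anderson's inequality. Second, $\mathbb P(\chi_j^2\le sj)\le(se^{1-s})^{j/2}$ for $0<s<1$.

*(a)* Let $q=d-m-1\ge d/2$. Split $f=f'+f''$ into independent GPs, where $f'$ has the following kernel $\mathcal K'$.

- For the RBF kernel, take $\mathcal K'=v\mathcal K$ with $v=q\sigma^2/(4N)$, and set $w=1$.
- For Matérn kernels, take $\mathcal K'(x)=\mathbb E[e^{-S\|x\|^2/2}\mathbf 1\{S\ge w^2\}]$, with $w$ a large constant times $(N/(q\sigma^2))^{1/(2\nu)}$. Set $v=\mathbb E[S\mathbf 1\{S\ge w^2\}]\asymp w^{2-2\nu}$.

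In both cases,
$$\operatorname{Cov}\nabla f'(x)=vI,\qquad\|\nabla\mathcal K'\|\le\frac vw,\qquad\frac v{w^2}\le\frac{q\sigma^2}{4N},\qquad v\ge\frac1C\Big(\frac{\sigma^2d}N\Big)^{1-1/\nu}.$$

Condition on $f''$, on $c$, on the data and on the algorithm's randomness. Let $y_1,\dots,y_N$ be the query points. The noisy Gram matrix is at least $\sigma^2I$. So $\nabla f(\hat x)$ is Gaussian with covariance at least $vI-A$, where
$$A=\sigma^{-2}\sum_{j=1}^N\nabla\mathcal K'(\hat x-y_j)\nabla\mathcal K'(\hat x-y_j)^\top,\qquad\operatorname{tr}A\le\frac{Nv^2}{\sigma^2w^2}\le\frac{qv}4.$$

Choose a $q$-dimensional subspace orthogonal to $N_{\mathcal X}(\hat x)$ and to the rows of $\nabla c(\hat x)$. The compression of $A$ to it has at most $q/2$ eigenvalues above $v/2$. It therefore contains a subspace $V$ of dimension at least $d/4$ on which the covariance is at least $v/2$.

For every $\lambda$, the residual $r_s(\hat x,\lambda)$ is at least the squared norm of the projection of $\nabla f(\hat x)$ onto $V$. The two facts with $s=1/4$ show that this is at least $vd/32$ with probability at least $1-e^{-d/16}$.

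*(b)* For fixed $x$, write $c_i=c_i(x)\mathcal K(\cdot-x)+\tilde c_i$, where $\tilde c_i$ is independent of $c_i(x)$. Even if $\tilde c_i$ is revealed, any $N$ observations leave $c_i(x)$ with variance at least $(1+N/\sigma^2)^{-1}$, because $|\mathcal K|\le1$. So, given the data, $c(\hat x)$ is Gaussian with covariance at least $\sigma^2I/(2N)$. Apply the two facts. ∎

### B.2 Proof of Proposition 5.3

For fixed $x$, let
$$X(x)=\sup_{\|y-x\|=1/4}\|c(y)-\mathcal K(y-x)c(x)\|.$$
This variable is independent of $c(x)$. By Lemma A.1, $\mathbb P(X(x)>C_0\sqrt d)\le e^{-2d}$ for a constant $C_0$. Let $\mathcal K_0<1$ be the value of the kernel at distance $1/4$, and fix $A>C_0/(1-\mathcal K_0)$.

By a volume bound, $[1/3,2/3]^d$ contains $M=\lceil e^{(A^2/2+1)d}\rceil$ points at mutual distances at least $\sqrt d/C$. The correlations of $c_1$ between these points tend to zero uniformly. By Slepian's inequality, with probability tending to one, one of them has $c_1(x)\ge A\sqrt d$.

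The expected number of these points with both $c_1(x)\ge A\sqrt d$ and $X(x)>C_0\sqrt d$ is at most $Me^{-A^2d/2}e^{-2d}\to0$. So, with probability tending to one, some such $x$ satisfies
$$\|c(y)\|\le\mathcal K_0\|c(x)\|+C_0\sqrt d<\|c(x)\|\qquad\text{whenever }\|y-x\|=1/4.$$
Then $\|c\|^2$ has a positive local maximum in the interior of $B(x,1/4)\subset\mathcal X$. At that point $\nabla c^\top c=0$ and $c\ne0$, so (5) fails for every $\gamma>0$. ∎
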